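# The Smallest Detectable Jump at the Top of a Ramp

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how small a jump in a regression surface can be, and still be detected, when the slope changes along the same curve. The surface is observed in Gaussian noise on an $n\times n$ grid. Its two pieces and the graph separating them are unknown, with known Hölder smoothness $\beta\ge1.3$, and the slope change is bounded away from zero. For every $1\le p\le\infty$, we find, up to logarithmic factors, the smallest $L^p$ norm of the jump at which the surface can be distinguished from a continuous one. There are five regimes, and one test is optimal for all $p$. For $\beta\ge2$, the rate is $n^{-2/3}$ when $p\le3/2$ and $n^{-(2\beta+1/p)/(3\beta+1)}$ otherwise. For $\beta<2$, the parametric rate $n^{-2/3}$ is unattainable even for a jump of constant size. For $\beta<(1+\sqrt3)/2$, a further obstruction appears, because jumps with heavy-tailed sizes can imitate a smooth feature of the surface.

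**Key Words:** Edge detection; Jump location curves; Minimax testing; Nonparametric regression; Roof edges; Second-order derivatives.

## 1 Introduction

Edges in images are often mixtures of steps and roofs, so that both the intensity and its slope change across them. When the step is small, the curve is easy to find, but it is hard to decide whether the surface is discontinuous there. This paper is about that decision.

In the image processing literature, Perona and Malik (1990) studied the systematic errors of linear filters at composite edges. Fleck (1992) found that the detector of Canny (1986) has trouble with small steps at the ends of a ramp. Sun and Qiu (2007) combined the gradient and the Laplacian of a local quadratic fit. In one of their examples, their detector finds a jump of size 6 at the top of a ramp of slope 512, which Canny's detector misses in noise. Their theorem treats a fixed surface, so it leaves open how much smaller this jump could be.

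In the statistical literature, the theory of jump location curves mostly concerns jumps that do not shrink with the sample size (Korostelev and Tsybakov 1993, Bengs *et al.* 2019, Henneuse 2024). The closest work we know of is on parametric threshold regression. Hidalgo *et al.* (2019) showed that least squares locates a kink at the cube-root rate if continuity is not imposed. Hidalgo *et al.* (2023) proved a corresponding minimax lower bound and proposed a test of continuity. With $n^2$ observations, the cube-root rate is $n^{-2/3}$, and the first of our five lower bounds is their phenomenon.

We determine the rate when the curve, the two pieces and the jump size are all nonparametric, under the assumptions of Section 2 and with smoothness $\beta\ge1.3$. Four more exponents occur. The least expected one comes from jump sizes with a Pareto distribution of index one, whose average effect on the surface is a smooth trough.

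Several general tools are borrowed. Random signs, sparse priors and the combination of maximum and chi-square tests are standard (Lepski and Spokoiny 1999, Ingster and Suslina 2003). We compare two mixtures in the manner of Cai and Low (2011). Our bias correction builds on the estimation of quadratic functionals by sample splitting (Bickel and Ritov 1988, Newey and Robins 2018).

Section 2 describes the model and the test, and Section 3 states the rates. Section 4 makes a comparison with Sun and Qiu's detector, and Section 5 lists what remains open. The main proofs are in the appendices.

## 2 Jump Detection by Moments of the Second-Order Derivative

We observe
$$Z_{ij}=g(x_i,y_j)+\varepsilon_{ij},\qquad (x_i,y_j)=(i/n,j/n),\quad 1\le i,j\le n,$$
with independent $N(0,\sigma^2)$ errors, where
$$g(x,y)=f(x,y)+u(x,y)\mathbf 1\{y>\phi(x)\}.$$
The jump and the slope change are
$$J(x)=u(x,\phi(x)),\qquad s(x)=\partial_yu(x,\phi(x)).$$
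Fix $\beta\ge1.3$ and $B\ge2$. The class $\mathcal G$ is defined by
$$\|f\|_{C^\beta},\ \|u\|_{C^\beta},\ \|\phi\|_{C^\beta}\le B,\qquad 1/4\le\phi\le3/4,\qquad s\ge1/B.$$
The $C^\beta$ norm is the largest of the sup norms of the derivatives of order less than $\beta$ and the Hölder constants of the highest of them. A negative slope change is handled by changing the sign of the data. We test $H_0:J\equiv0$, with $\beta$, $B$ and $\sigma$ known.

Put $\tau=J/s$ and $\theta=\phi-\tau$. Up to an affine function, a vertical profile near the curve is approximately $s(y-\theta)\mathbf 1\{y>\phi\}$. Its distributional second derivative has moments
$$s,\qquad s\theta,\qquad s(\theta^2-\tau^2)$$
of orders 0, 1 and 2. A jump of either sign thus appears as a negative "variance" $-\tau^2$, which can be accumulated along the curve.

Divide the rows into five classes according to $j$ modulo 5, and let $\Delta=5/n$. For class $m$ and column $i$, define
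$$S_i^{(m)}[\Psi]=\Delta^{-1}\sum_{j\equiv m}\{\Psi(y_j+\Delta)-2\Psi(y_j)+\Psi(y_j-\Delta)\}Z_{ij}.$$
Fix a smooth even function $0\le\omega\le1$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. For $k=0,1$, let
$$M^{(m)}_{ki}(c,v)=S_i^{(m)}\Big[(y-c)^k\,\omega\Big(\frac{y-c}{v}\Big)\Big],\qquad \bar M^{(m)}_{ki}(c,v)=\sum_{i'}\gamma_{ii'}M^{(m)}_{ki'}(c,v).$$
Here $\gamma_{ii'}$ are the weights for evaluating at $x_i$ a least squares line fitted on $|x_{i'}-x_i|\le v/(4B)$. They reproduce affine functions and are $O(1/(nv))$.

### 2.1 Proposed jump detection procedure

The parameters below are specified in Subsection 2.2. The procedure stops at its first rejection, and accepts $H_0$ if there is none.

**Step 1.** Let $\tilde\phi_i$ maximize $\bar M^{(1)}_{0i}(c,\ell)$ over $c\in\{y_j\}\cap[1/5,4/5]$. Put
$$\hat s_i=\bar M^{(2)}_{0i}(\tilde\phi_i,h),\qquad \hat\theta_i=\tilde\phi_i+\bar M^{(2)}_{1i}(\tilde\phi_i,h)/\hat s_i.$$
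Reject if $\max_i|\hat\theta_i-\tilde\phi_i|>4\ell$.

**Step 2.** For each $v=2^kV\in[U,16\ell]$, $k\in\mathbb Z$, split $(0,1]$ into dyadic intervals $I$ of length $\lambda_v\in(v^{1/\beta}/2,v^{1/\beta}]$. Let $X_{v,I}$ be the average over $x_i\in I$ of
$$S_i^{(3)}\Big[\big(|y-\hat\theta_i|-v/8\big)_+^2\;\omega\Big(\frac{y-\hat\theta_i}{2v}\Big)\Big].$$
Let $T_v=\lambda_v\sum_I(X_{v,I}^2-\operatorname{Var}X_{v,I})$, using the known variances given classes 1 and 2. Reject if $X_{v,I}<-2c_1v^2$ for some $I$ and $v>V$, or if $T_v>\kappa_v$ for some $v\in(U,V]$.

**Step 3.** Let $H_t(z)=z^2$ for $|z|\le t$, and $H_t(z)=2t|z|-t^2$ otherwise. For $t=2^kt_0\le U$, $k\ge0$, put
$$Y_t=\frac1n\sum_iS_i^{(3)}\Big[H_t(y-\hat\theta_i)\,\omega\Big(\frac{y-\hat\theta_i}{2U}\Big)\Big].$$
Reject if $\hat Q-Y_t>\Theta(t)$ for some $t$. The term $\hat Q$ corrects for the error of $\hat\theta$.

### 2.2 Selection of the bandwidths and thresholds

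Let $b=\min(\beta,2)$, $\beta_0=(1+\sqrt3)/2$ and $D=2\beta^2+4\beta+1$. Take
$$\ell=\frac{\log n}{\sqrt n},\quad h=n^{-1/(b+1)},\quad w=h^b=\frac1{nh},\quad W=w\log n,\quad V=A\Big(\frac{\log n}{n^2}\Big)^{\beta/(3\beta+1)},$$
and $\kappa_v=n^{-2}v^{1-1/(2\beta)}\log n$. If $\beta\ge\beta_0$, let $U=V$. Otherwise, let $U$ be the largest number $2^kV$ not exceeding $n^{-4\beta/D}$. The small constant $c_1$ and the large constants $A,A'$ are fixed in Appendix B.

If $\beta\ge2$, take $t_0=w$, $\hat Q=0$ and $\Theta(2^kt_0)=A'\sqrt{(k+1)2^kt_0}/n$.

If $\beta<2$, take $t_0=2W$ and
$$\rho=\max\{\sqrt w/n,\ n^{-8\beta/(4\beta+3)}\},\qquad \Theta(t)=(\log n)^{A'}\big(\rho+\sqrt t/n+tU^\beta\big).$$
Let $h_k=2^{-k}h$, let $L$ be the first index with $h_L^{2\beta}\le\rho$, and put $v_k=h_L^2/h_k$. Define
$$\hat e_{ik}=\bar M^{(4)}_{1i}(\hat\theta_i,h_k)/\hat s_i,\qquad \hat e'_i=\bar M^{(5)}_{1i}(\hat\theta_i,h_L)/\hat s_i,\qquad d_{ik}=\hat e_{ik}-\hat e_{i,k-1},$$
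with $\hat e_{i,-1}=0$, and
$$\hat Q=\frac1n\sum_i\Big\{2\sum_{k=0}^LM^{(3)}_{1i}(\hat\theta_i,v_k)\,d_{ik}-M^{(3)}_{0i}(\hat\theta_i,\ell)\,\hat e_{iL}\hat e'_i\Big\}.$$

## 3 Some Statistical Properties

Fix $\alpha\in(0,1/2)$. Let $\delta_n^*$ be the infimum of those $\delta$ for which some test has error probability at most $\alpha$ at every $g\in\mathcal G$ with $J\equiv0$ or $\|J\|_p\ge\delta$. Let $r=\min(r_1,\dots,r_5)$, with the exponents given below.

| Exponent | Jump used in the lower bound | A pair $(\beta,p)$ where it alone is smallest |
|---|---|---|
| $r_1=\dfrac23$ | constant, on a straight line | $(4,1)$ |
| $r_2=\dfrac{2\beta+1/p}{3\beta+1}$ | sparse | $(4,2)$ |
| $r_3=\dfrac{3\beta+2}{4\beta+4}$ | constant, on a random curve | $(3/2,1)$ |
| $r_4=\dfrac{4\beta}{4\beta+3}$ | of random sign | $(4/3,1)$ |
| $r_5=\dfrac{4\beta}{2\beta^2+4\beta+1}\Big(1+\dfrac{\beta-1}{p}\Big)$ if $\beta<\beta_0$, and $\infty$ otherwise | heavy-tailed | $(4/3,2)$ |

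**Theorem 3.1.** *In the model of Section 2, let $\beta\ge1.3$ and $1\le p\le\infty$. There is a constant $C$ such that, for all large $n$,*
$$n^{-r}(\log n)^{-C}\le\delta_n^*\le n^{-r}(\log n)^C.$$
*Moreover:*

*(i) if $\beta\ge2$ and $p<3/2$, then $\delta_n^*\asymp n^{-2/3}$;*

*(ii) if $p=\infty$, then $\delta_n^*\asymp(\log n/n^2)^{\beta/(3\beta+1)}$.*

*All the upper bounds are attained by the procedure of Section 2, which does not depend on $p$.*

Sun and Qiu assume four derivatives of the pieces. For $\beta=4$, the exponents for the mean absolute jump, the root mean square jump and the largest jump are $2/3$, $17/26$ and $8/13$.

The lower bounds for $r_1$ and $r_3$ use constant jumps. Hence, for $\beta\ge\beta_0$, the smallest detectable constant jump is $n^{-\min(r_1,r_3)}$ up to logarithmic factors.

## 4 Comparison to Sun and Qiu's Detector

At each pixel, Sun and Qiu fit a quadratic with a kernel $\mathcal K$ and a bandwidth $h_n$. They record the sign of its Laplacian if its gradient magnitude exceeds a threshold, and record zero otherwise. The edge label of a pixel is a function of the nine records in its $3\times3$ neighborhood.

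**Proposition 4.1.** *Fix a continuous density $\mathcal K$ supported in the unit disk. Let the threshold and the bandwidth be nonrandom, with $nh_n$ above a constant depending on $\mathcal K$. Put $z=y-1/2$, and apply the detector to $z_+$ and to $z\mathbf 1\{z>\delta\}$ with the same noise. At any pixel whose nine windows lie in the unit square, the two labels differ with probability at most $C(n\delta^2+\delta)$, where $C$ depends only on $\mathcal K$ and $\sigma$.*

**Proof.** A fit is a linear function of the six kernel-weighted sums of the data against the monomials of degree at most two, in coordinates rescaled by $h_n$. By Riemann approximation, their covariance matrix is at least $c(nh_n)^2$ times the identity. The jump changes each sum by $O(nh_n\delta(n\delta+1))$. After standardization, it therefore translates a standard normal vector by a distance $O(n\delta^2+\delta)$.

The record depends only on the signs of one affine and one quadratic function. It thus has at most three break points on each line in the direction of translation. Conditioning on the line shows that it changes with probability $O(n\delta^2+\delta)$. Sum over the nine records. □

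So the label of a given pixel does not respond to a jump of size $o(n^{-1/2})$, whatever the bandwidth. Every exponent in Theorem 3.1 exceeds $1/2$. The proposition concerns individual labels, and does not cover tests that pool the whole edge map.

## 5 Conclusions

For $\beta\ge1.3$, we have found the exponent of the smallest detectable jump along a single graph where the slope also changes, in every $L^p$ norm. The range $1<\beta<1.3$, adaptation to $\beta$, and the logarithmic factors outside cases (i) and (ii) remain open. The test was designed to establish the rates, and we have not studied it numerically.

# Appendix

We take $\sigma=1$, since other values change only constants. Throughout, $n$ is large, bounds are uniform over $\mathcal G$, and a subscript $i$ on $\phi,\theta,\tau,s$ denotes evaluation at $x_i$. We write $a\preceq a'$ if $a\le a'(\log n)^C$ for some $C$, and $a\ll a'$ if $a\le a'n^{-c}$ for some $c>0$. For $\beta\ge1.3$,
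$$1/n\ll W\ll U\le V\ll\ell\ll h.$$

## A Three Lemmas

**Lemma A.1.** *Let $\Psi$ have a Lipschitz derivative and be supported in a subinterval of $[1/10,9/10]$ of length $O(v)$, where $v\ge\Delta$. Then $\operatorname{Var}S_i[\Psi]\le\Delta\|\Psi''\|_2^2$, and*
$$ES_i[\Psi]=s_i\{\Psi(\phi_i)-\tau_i\Psi'(\phi_i)\}+O\Big(v^b\|\Psi''\|_1+\Delta(|\tau_i|+\Delta)\sup_{|y-\phi_i|\le\Delta}|\Psi''(y)|\Big).$$
*The expression in braces equals $\Psi(\theta_i)-G_i$, where $G_i=\int_{\theta_i}^{\phi_i}(y-\theta_i)\Psi''(y)\,dy$.*

**Proof.** The weight of $Z_{ij}$ is $\int\Psi''(y)(1-|y-y_j|/\Delta)_+\,dy$. The Cauchy–Schwarz inequality gives the variance bound. The absolute weights sum to at most $\|\Psi''\|_1$, and the weights annihilate affine functions.

If $\phi_i$ is farther than $2\Delta$ from the supporting interval, the profile is smooth there, and Taylor's theorem gives the claim. Otherwise, on the rows used, the profile equals $s_i(y-\theta_i)\mathbf 1\{y>\phi_i\}$ plus an affine function plus $O(v^b)$.

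Let $y_-\le\phi_i<y_+$ be adjacent rows of the class. By summation by parts, the main term contributes
$$s_i\Delta^{-1}\{\Psi(y_-)(y_+-\theta_i)+\Psi(y_+)(\theta_i-y_-)\}.$$
This is $s_i$ times the value at $\theta_i$ of the chord of $\Psi$ through $y_\pm$. Replacing the chord by the tangent at $\phi_i$ gives the stated error. The last assertion is integration by parts. □

**Lemma A.2.** *Let $1/n\ll v\ll1$, $c\in[1/6,5/6]$ and $k\in\{0,1\}$. Then*
$$\operatorname{Var}M_{ki}(c,v)\le Cv^{2k-3}/n,\qquad \operatorname{Var}\bar M_{ki}(c,v)\le Cv^{2k-4}/n^2.$$
*If $|c-\phi_i|\le v/2$, both statistics have mean $s_i(\theta_i-c)^k+O(v^{b+k-1})$. If $|c-\phi_i|\ge3v$, both have mean $O(v^{b+k-1})$.*

**Proof.** Here $|\Psi''|\le Cv^{k-2}$, and $|\phi_{i'}-\phi_i|\le v/4$ in every column used. Lemma A.1 gives the variances and the last claim.

If $|c-\phi_i|\le v/2$, then $\Psi$ is affine within $\Delta$ of $\phi_{i'}$. Hence $EM_{0i'}=s_i+O(v^{b-1})$ and
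$$EM_{1i'}=s_{i'}(\theta_{i'}-c)+O(v^b)=-u(x_{i'},c)+O(v^b).$$
Finally, $\sum_{i'}\gamma_{ii'}u(x_{i'},c)=u(x_i,c)+O(v^b)$. □

**Lemma A.3.** *Let $(\mu,\nu)$ be a pair of random vectors with $\|\mu-E\mu\|\le1$ and $\|\nu\|\le1$. Let $(\mu',\nu')$ be an independent copy, and $\varepsilon$ an independent standard normal vector. Let $\chi^2$ be the divergence of the law of $\mu+\nu+\varepsilon$ from that of $\mu+\varepsilon$.*

*(i) If $\mu$ is nonrandom, then $\chi^2=Ee^{\langle\nu,\nu'\rangle}-1\le\|E\nu\|^2+(E\|\nu\|^2)^2$. The equality needs no bound on $\nu$.*

*(ii) In general, $\chi^2\le C\{E|\langle\nu,\nu'\rangle|+E\langle\mu-E\mu,\nu'\rangle^2\}$.*

**Proof.** We may assume $E\mu=0$. Let $L_0,L_1$ be the densities of $\mu+\varepsilon$ and $\mu+\nu+\varepsilon$ relative to the law of $\varepsilon$. Gaussian integration gives
$$E(L_1-L_0)^2(\varepsilon)=Ee^{\langle\mu,\mu'\rangle}\big\{(e^a-1)(e^{a'}-1)+e^{a+a'}(e^{\langle\nu,\nu'\rangle}-1)\big\},$$
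where $a=\langle\mu,\nu'\rangle$ and $a'=\langle\mu',\nu\rangle$.

For (i), set $\mu=0$ and use $e^x\le1+x+x^2$ on $[-1,1]$. For (ii), Jensen's inequality gives $L_0\ge e^{-1/2}$. All the inner products lie in $[-1,1]$, and $E|aa'|\le Ea^2$. □

## B Proof of the Upper Bounds in Theorem 3.1

For each $g\in\mathcal G$, we discard events of total probability at most $\alpha/2+o(1)$. On the remaining event, we show that a true $H_0$ is accepted and that acceptance implies the claimed bound on $\|J\|_p$. Since $J$ is Lipschitz and $|J|\asymp|\tau|$, it suffices to bound the discrete norm of $(\tau_i)$, at a cost $O(1/n)$.

### B.1 Step 1

The statistics defining $\tilde\phi_i$ have standard deviation $O(\log^{-2}n)$. Their noise is therefore uniformly $o(1)$ with probability tending to one. Lemma A.2 then gives $\max_i|\tilde\phi_i-\phi_i|\le3\ell$.

Put $e_i=\theta_i-\hat\theta_i$ and
$$R_i=\big|\bar M^{(2)}_{1i}(\tilde\phi_i,h)-s_i(\theta_i-\tilde\phi_i)\big|+h|\hat s_i-s_i|.$$
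Given class 1, each term is the absolute value of a normal variable with mean and standard deviation $O(w)$. Outside an event of probability $\alpha/4+o(1)$, we thus have $\max R_i=o(W)$ and $n^{-1}\sum R_i^2\le Cw^2$. It follows that $\hat s_i\ge1/(2B)$ and
$$|e_i|\le CR_i\big(1+|\theta_i-\tilde\phi_i|/h\big).$$

Under $H_0$ we have $\theta_i=\phi_i$, so Step 1 does not reject. Conversely, if it does not reject, then $|\theta_i-\tilde\phi_i|\le4\ell+|e_i|$, which forces $|\theta_i-\tilde\phi_i|\le5\ell$. Hence
$$|\tau_i|\le8\ell,\qquad |e_i|\le W,\qquad |\hat s_i-s_i|\le W/h,\qquad n^{-1}\textstyle\sum e_i^2\le Cw^2.\tag{1}$$
From now on we condition on classes 1 and 2 and assume (1).

### B.2 Step 2

If $|\tau_i|\le v$, the $i$th summand of $X_{v,I}$ has mean
$$-s_iG_i+O(v^{b+1}+v/n),\tag{2}$$
and the error is $o(v^2)$. Here $G_i\ge0$, with $G_i=0$ if $\tau_i=0$. If $|\tau_i|\ge v/4$, then $G_i\ge\tau_i^2-(v/8+W)^2\ge v^2/25$.

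Call $I$ *active* at scale $v$ if $v/2<\max_{x_i\in I}|\tau_i|\le v$. Since $\|J\|_{C^\beta}\le C$, the interpolation inequality
$$\lambda_v\sup_I|J'|\le C\big(\sup_I|J|+\lambda_v^\beta\|J\|_{C^\beta}\big)$$
gives $|J'|\le Cv/\lambda_v$ on an active interval. Also, $s$ varies by a factor $1+o(1)$ there. So $|\tau_i|\ge v/4$ in a fixed fraction of its columns. Thus $EX_{v,I}\le-3c_1v^2$ on active intervals, for some $c_1=c_1(\beta,B)>0$.

We have $\operatorname{Var}X_{v,I}\le Cv^{1-1/\beta}/n^2$, which is at most $Cv^4/(A^3\log n)$ when $v>V$. For large $A$, all these statistics are within $c_1v^2/2$ of their means with probability tending to one. They do not reject a true $H_0$. They do reject if $\max|\tau_i|>V$, because some interval is then active at a scale in $(V,16\ell]$. This proves the upper bound for $p=\infty$.

Now let $\beta<\beta_0$ and $U<v\le V$. Put $\mu_v=ET_v=\lambda_v\sum_I(EX_{v,I})^2$. The $X_{v,I}$ are independent normal variables, so
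$$\operatorname{Var}T_v\le C\lambda_v\big(v^{2-2/\beta}n^{-4}+v^{1-1/\beta}n^{-2}\mu_v\big)\le C(\kappa_v+\mu_v)^2/\log^2n.$$
With probability tending to one, $|T_v-\mu_v|\le(\kappa_v+\mu_v)/2$ at all $O(\log n)$ scales.

Under $H_0$, (2) and $U^\beta\ge1/n$ give $\mu_v\le Cv^{2\beta+2}$. This is $\ll\kappa_v$, because $v\le V$ and $2\beta-2>1/(2\beta)$. So there is no rejection. In general, acceptance implies $\mu_v\le3\kappa_v$, and the fraction of active intervals is then at most $C\kappa_v/v^4$.

Let $q(v)=n^{-1}\#\{i:|\tau_i|>v\}$. Suppose $v<|\tau_i|$ for a scale $v\ge U$. Take the first scale $v'>v$ at which the interval containing $x_i$ has $\max|\tau_{i'}|\le v'$. Then $v'\le V$, and this interval is active because the partitions are nested. Summing over $v'$, acceptance implies
$$\max_i|\tau_i|\le V,\qquad q(v)\le\frac{C\log n}{n^2v^{3+1/(2\beta)}},\qquad q(v)\preceq v^{\beta-1}\qquad(v\ge U).\tag{3}$$
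The last bound uses $U^{\beta+2+1/(2\beta)}\asymp n^{-2}$. If $\beta\ge\beta_0$, (3) also holds, since $q(U)=0$.

Condition (3) is a property of $g$ alone. We may therefore assume it below without conditioning on class 3.

### B.3 The correction term

Let $\beta<2$ and $Q=n^{-1}\sum s_ie_i^2$. We prove that
$$E(\hat Q-Q)^2\preceq\rho^2.\tag{4}$$
We have $\rho\le w^2$ and $h_L^{2\beta}\asymp\rho$. We also have
$$\ell\ll h_L,\qquad n^{-2}h_L^{-3/2}\le C\rho,\qquad w^2\ell^{\beta-1}\ll\rho,\qquad wU^\beta\ll\rho.\tag{5}$$
The first two relations follow from $h_L\ge cn^{-4/(4\beta+3)}$. The third follows from
$$\frac{8\beta}{4\beta+3}-\frac{2\beta}{\beta+1}\le\frac17<\frac{\beta-1}2.$$
For the fourth, if $\beta\ge\beta_0$, then $U^\beta\le V^{1+1/(2\beta)}\preceq1/(n\sqrt V)$, and $w\ll V$. If $\beta<\beta_0$, it suffices that
$$\frac1{\beta+1}+\frac{4\beta}D>\frac8{4\beta+3}.$$
This is equivalent to $8\beta^3+2\beta^2-12\beta-5>0$, which holds for $\beta\ge1.3$. In particular, $U\ll v_0\le v_k\le h_L\le h_k$.

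*Bias.* Write $a_{ik}=M^{(3)}_{1i}(\hat\theta_i,v_k)$ and $P_i=M^{(3)}_{0i}(\hat\theta_i,\ell)$. If $|\tau_i|\le v_k/4$, Lemma A.2 gives $Ea_{ik}=s_ie_i+O(v_k^\beta)$. In all columns, Lemma A.1 gives $|Ea_{ik}|\le Cv_k$. By (3),
$$n^{-1}\textstyle\sum_i|Ea_{ik}-s_ie_i|\preceq v_k^\beta,\qquad n^{-1}\sum_i(Ea_{ik})^2\preceq w^2+v_k^{1+\beta}.\tag{6}$$
Lemma A.2 also gives
$$EP_i=s_i+O(\ell^{\beta-1}),\qquad E\hat e_{ik}=s_ie_i/\hat s_i+O(h_k^\beta).$$
Hence $|Ed_{ik}|\preceq h_k^\beta$. The common mean $\bar e_i$ of $\hat e_{iL}$ and $\hat e_i'$ satisfies $|\bar e_i-e_i|\preceq w^2/h+h_L^\beta$. Classes 3, 4 and 5 are independent, and $v_kh_k=h_L^2$, so
$$\Big|E\hat Q-Q+n^{-1}\textstyle\sum s_i(e_i-\bar e_i)^2\Big|\preceq h_L^{2\beta}+w^2\ell^{\beta-1}.$$
Since $(w^2/h)^2=w^2h^{2\beta-2}\le w^2\ell^{\beta-1}$, the bias is $\preceq\rho$.

*Variance.* We have $Ed_{ik}^2\preceq(nh_k)^{-2}$. Also, $d_{ik}$ and $d_{i'k}$ are independent when $|x_i-x_{i'}|>2h_k$. Decomposing the variance given class 4, and using (5) and (6),
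$$\operatorname{Var}\Big(\frac1n\sum_ia_{ik}d_{ik}\Big)\preceq\Big\{\frac1{n^2v_k}+h_k(w^2+v_k^{1+\beta})\Big\}\frac1{(nh_k)^2}\preceq\frac1{n^4h_L^3}+\frac w{n^2}\preceq\rho^2.$$
Decomposing given classes 4 and 5, and using $n^{-2}\ell^{-3}\le\ell\le h_L$,
$$\operatorname{Var}\Big(\frac1n\sum_iP_i\hat e_{iL}\hat e_i'\Big)\preceq\Big\{\frac1{n^2\ell^3}+h_L\Big\}\frac1{(nh_L)^4}\preceq\rho^2.$$
There are $O(\log n)$ terms, so (4) follows.

### B.4 Step 3

The function $\Psi$ used in $Y_t$ satisfies
$$|\Psi|\le CtU,\qquad|\Psi'|\le Ct,\qquad|\Psi''|\le C,\qquad\|\Psi''\|_1+\|\Psi''\|_2^2\le Ct.$$
Thus $\operatorname{Var}Y_t\le Ct/n^2$, and each summand has mean $O(tU)$. By Lemma A.1,
$$EY_t=\frac1n\sum_{|\tau_i|\le U}s_i\{H_t(e_i)-G_i\}+O\big(tU^b+U/n+tUq(U)\big).\tag{7}$$
In this sum $G_i\ge0$, and $G_i=0$ under $H_0$. If $|e_i|\le t/2$, then $G_i\ge\min(\tau_i^2,t^2/4)$. Note also that $U/n\le\sqrt t/n$. Put
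$$N(t)=n^{-1}\textstyle\sum_i\min(\tau_i^2,t^2).$$

Suppose $\beta\ge2$. Then $q(U)=0$, and the error in (7) is $O(\sqrt t/n)$. Outside an event of probability $\alpha/4$, normal tail bounds give $|Y_t-EY_t|\le C\sqrt{(k+1)t}/n$ for all $t=2^kt_0$. Since $H_t\ge0$, a true $H_0$ is accepted when $A'$ is large. Moreover,
$$H_t(e_i)\le e_i^2,\qquad\min(\tau_i^2,t^2/4)\le G_i+e_i^2,\qquad w^2=\sqrt{t_0}/n.$$
By (1), acceptance therefore implies $N(t)\le C\Theta(t)$.

Suppose $\beta<2$. Then $|e_i|\le t/2$, so $H_t(e_i)=e_i^2$. By (3), (4), (7) and Chebyshev's inequality, with probability tending to one and for all $t$,
$$\Big|\hat Q-Y_t-\frac1n\sum_{|\tau_i|\le U}s_iG_i\Big|\preceq\rho+\sqrt t/n+tU^\beta.$$
For large $A'$, a true $H_0$ is accepted. Since $t^2q(U)\preceq tU^\beta$, acceptance again implies $N(t)\le C\Theta(t)$.

### B.5 The $L^p$ norm

Let $p<\infty$. Sorting the $|\tau_i|$ by scale, and using Jensen's inequality below $t_0$ when $p\le2$, gives
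$$\frac1n\sum_i|\tau_i|^p\le N(t_0)^{p/2}+C\sum_tt^{p-2}N(t)+C\sum_{U\le v<V}v^pq(v).\tag{8}$$
We will use
$$1/n\le V^{3/2+1/(2\beta)},\qquad V^{p+1/(2\beta)}\preceq n^{-pr_2}.\tag{9}$$

If $\beta\ge2$, the right side of (8) is at most
$$Cw^p+Cn^{-1}\sum_k\sqrt{k+1}\,(2^kw)^{p-3/2}.$$
For $p<3/2$, this is $O(w^p)=O(n^{-2p/3})$. For $p\ge3/2$, it is $\preceq n^{-pr_2}$ by (9).

If $\beta<2$, put
$$\Gamma=\rho^{p/2}+V^{p+1/(2\beta)}+U^{p-1+\beta}.$$
The first term is $n^{-p\min(r_3,r_4)}$. The third is of order $n^{-pr_5}$ when $\beta<\beta_0$, and is at most the second otherwise. So $\Gamma\preceq n^{-pr}$. Each term of (8) is $\preceq\Gamma$, for the following reasons.

- By (5), $N(t_0)\preceq\rho$.
- We have $t^{p-1}U^\beta\le U^{p-1+\beta}$.
- For $p\ge3/2$, (9) gives $t^{p-3/2}/n\le\Gamma$. For $p<3/2$, we have $t^{p-3/2}/n\le w^{p-2}\rho\le\rho^{p/2}$.
- For $p\le2$, we have $t^{p-2}\rho\le\rho^{p/2}$. For $p>2$, use $t\le U$ and $\rho\le C(\sqrt U/n+U^{1+\beta})$. This last bound follows from $r_3<r_4$ when $\beta\ge\beta_0$, and from $(1+\beta)(4\beta+3)\le2D$ when $\beta<\beta_0$.
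- The last sum is nonempty only if $\beta<\beta_0$. By (3), its terms are $\preceq n^{-2}v^{p-3-1/(2\beta)}$. This is monotone in $v$, and is $O(\Gamma)$ at both $U$ and $V$.

There are $O(\log n)$ terms, so the upper bounds follow. □

## C Proof of the Lower Bounds in Theorem 3.1

We construct null and alternative priors on $\mathcal G$ such that $\|J\|_p\ge\delta$ with probability tending to one under the alternative. If the resulting data laws can be made arbitrarily close in total variation, then $\delta_n^*\ge\delta$. Over independent strips, $1+\chi^2$ multiplies, so it suffices to make the sum of the divergences small.

The symbols $\lambda,v,q,a_k$ have new meanings here. Let $z=y-1/2$, and let $\epsilon>0$ be a small constant. For an integer $K$, put
$$\lambda=1/K,\qquad a_k(x)=\omega\big(4(x/\lambda-k+1/2)\big),\quad1\le k\le K.$$
These bumps occupy disjoint strips, and each equals 1 on half of its strip. Unless stated otherwise, $f=0$, $u=z$, $v=\epsilon\lambda^\beta$, and the null surface is $z_+$. The perturbations in C.2–C.4 have $C^\beta$ norm $O(\epsilon)$, so the surfaces lie in $\mathcal G$. Vector norms are taken over pixels.

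Moving the curve from $z=0$ to $z=J(x)$ creates the jump $J$. It subtracts from $z_+$ a *sliver*, equal to $|z|$ between the two curves and zero elsewhere.

### C.1 The exponent $r_1$

Take $J\equiv\delta=\epsilon n^{-2/3}$. The sliver has squared norm at most $n\delta^2(n\delta+1)=O(\epsilon^3)$, and Lemma A.3(i) applies.

### C.2 The exponent $r_2$

Take $K=\lceil n^{2/(3\beta+1)}\rceil$ and $J=v\sum\xi_ka_k$, where the $\xi_k$ are independent Bernoulli variables with mean $q=\epsilon K^{-1/2}$. Each sliver has squared norm $O(n^2\lambda v^3)\le1$. By Lemma A.3(i), the divergences sum to at most $2Kq^2=2\epsilon^2$. Since $Kq\to\infty$, we have $\|J\|_p\ge cvq^{1/p}\asymp n^{-r_2}$ with probability tending to one.

For $p=\infty$, take $K=\lceil(n^2/\log n)^{1/(3\beta+1)}\rceil$ and $J=va_k$, with $k$ uniformly distributed. Then $\chi^2\le K^{-1}n^{C\epsilon^3}\to0$. This gives the lower bound in (ii).

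### C.3 The exponent $r_3$

Only $\beta<2$ needs proof, since $r_3\ge r_1$ otherwise. Take $K=\lceil n^{1/(\beta+1)}\rceil$ and $\delta=\epsilon v^{1/4}n^{-1/2}\asymp n^{-r_3}$. Then $n\lambda v\le\epsilon$ and $1/n\le\delta\le v$. With $\xi_0,\dots,\xi_K$ independent and uniform on $[-1,1]$, define
$$\vartheta(x)=v\sum_k\xi_k\,\omega\big(2(x/\lambda-k)\big),\qquad u=z-\vartheta(x)\omega(z/\lambda),$$
and, for a set $\mathcal E\subset[0,1]$,
$$g_{\mathcal E}=u\,\mathbf 1\{z>\vartheta(x)+\delta\mathbf 1_{\mathcal E}(x)\}.$$
The surface $g_\emptyset$ has $J\equiv0$, and $g_{[0,1]}$ has $J\equiv\delta$.

Let $C_k=\{x\in[0,1]:-1/2\le x/\lambda-k<1/2\}$. We pass from $\emptyset$ to $[0,1]$ in two moves, first adding the even $C_k$ and then the odd ones. By the triangle inequality, it suffices to bound each move. The intermediate surface need not lie in $\mathcal G$.

For one move, condition on the coefficients of the other parity. The strips $|x/\lambda-k|<1$ of the current parity are then independent, and nothing changes outside them. In strip $k$, the mean vector changes from $\mu(\xi_k)$ to $\mu(\xi_k)-\nu(\xi_k)$, where
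$$\nu=(z-\vartheta)\mathbf 1\{0<z-\vartheta\le\delta\}\mathbf 1_{C_k}(x).$$

The entries of $\mu-E\mu$ are at most $3v$ in absolute value and vanish for $|z|\ge2\lambda$. Hence $\|\mu-E\mu\|\le C\epsilon$. The entries of $\nu$ lie in $[0,\delta]$ and sum to $O(n^2\lambda\delta^2)$, so $\|\nu\|\le C\epsilon$ as well. On $C_k$, the variable $\vartheta(x)$ is uniform on an interval of length $2v$. Each entry of $E\nu$ is therefore at most $\delta^2/(4v)$. Lemma A.3(ii) gives
$$\chi^2\le C\big\{n^2\lambda\delta^4/v+(n^2\lambda\delta^2v)^2\big\}\le Cn^2\lambda\delta^4/v=C\lambda\epsilon^4.$$
The sum over strips is $O(\epsilon^4)$. Convexity of total variation removes the conditioning.

### C.4 The exponent $r_4$

Take $K=\lceil n^{4/(4\beta+3)}\rceil$, $\phi\equiv1/2$ and $u=z+v\sum\xi_ka_k(x)\omega(z/\lambda)$, with independent uniform signs $\xi_k$. Each perturbation has mean zero and squared norm $O(n^2\lambda^2v^2)$. By Lemma A.3(i), the divergences sum to $O(Kn^4\lambda^4v^4)=O(\epsilon^4)$. Also, $\|J\|_p\ge cv\asymp n^{-r_4}$.

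### C.5 The exponent $r_5$

Let $1.3\le\beta<\beta_0$, so that $1/4<\beta(\beta-1)<1/2$. Take
$$K=\lceil n^{4/D}\rceil,\quad M=\lceil\log n\rceil,\quad v=\lambda^\beta/M^3,\quad q=v^{\beta-1}/M^3,\quad\eta=n^2\lambda v^3.$$
Up to logarithmic factors, $q=\lambda^{\beta(\beta-1)}$ and $\eta=\lambda^{1/2-\beta(\beta-1)}$. Comparing exponents gives
$$1/(nv)\ll q\ll\eta\ll1,\qquad Kq\to\infty,\qquad Kq^2\eta^2\le n^4\lambda^DM^{-6}\to0.\tag{10}$$

Let $\psi:\mathbb R\to(-1,1)$ be the inverse of $\zeta\mapsto\zeta/(1-\zeta^2)^2$. Let the $\xi_k$ be independent and symmetric, with $|\xi_k|\le n$ and
$$P(\xi_k>t)=\min(1/2,\ q/t),\qquad0<t<n.$$
The alternative has $f=0$, $u=z$ and
$$J=v\sum_k\psi(\xi_ka_k^M).$$
The null is the continuous surface $z_+-\sum_kF_k$, where
$$F_k(x,z)=qv\,a_k(x)^M(1-z^2/v^2)_+^2.$$

*Membership in $\mathcal G$.* The function $\psi$ is smooth and odd. Near $+\infty$, it is a smooth function of $t^{-1/2}$. Hence, for $j=1,2$,
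$$|t^j\psi^{(j)}(t)|\le C\min(|t|,1)\le C|t|^{2/M}.$$
By the chain rule, the $j$th derivative of $\psi(\xi_ka_k^M)$ is at most $C(M/\lambda)^j|\xi_k|^{2/M}\le C(M/\lambda)^j$ in absolute value. Thus $\|J\|_{C^\beta}\le CvM^2\lambda^{-\beta}\to0$.

The gradient of $\sum F_k$ is $O(qM)$ and has Lipschitz constant $O(qM^2/v)$. Therefore $\|\sum F_k\|_{C^\beta}\le CqM^2v^{1-\beta}\to0$.

*The mean sliver.* Let $\nu_k$ be the sliver in strip $k$. Both $\nu_k$ and $F_k$ vanish unless $|z|<v$ and $a_k>0$. At such a point with $z\ne0$, put $t=\psi^{-1}(|z|/v)/a_k^M$. Then $F_k=|z|q/t$, while
$$|z|P(\xi_k>t)\le E\nu_k\le|z|P(\xi_k\ge t).$$
So $0\le E\nu_k\le F_k$, and $E\nu_k=F_k$ whenever $2q\le t<n$.

If $t<2q$, then $|z|<2qv$. This band, including $z=0$, contains $O(n^2\lambda qv)$ pixels by (10), and $F_k\le qv$ on it. If $t\ge n$, then $F_k\le qv/n$. It follows that
$$\|E\nu_k-F_k\|^2\le Cq^3\eta\le Cq^2\eta^2.$$

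*The divergence.* We have $\|\nu_k-F_k\|^2\le C\eta\le1$. Since $0\le\nu_k,F_k\le v$ and $E\nu_k\le F_k$,
$$E\|\nu_k-F_k\|^2\le2v\sum_{i,j}F_k(x_i,y_j-1/2)\le Cq\eta.$$
By Lemma A.3(i) and (10), the divergences sum to $O(Kq^2\eta^2)\to0$.

Finally, the number of $k$ with $|\xi_k|>1$ is binomial with mean $2Kq\to\infty$. With probability tending to one,
$$\|J\|_p\ge cvq^{1/p}\ge n^{-r_5}(\log n)^{-C}.$$
This completes the proof of Theorem 3.1. □
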